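\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\Delta}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\cb}{\bar c}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{How cheap can flip-flopping be?\\
Cost bounds for polarization and moderation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the flip-flopping game of Fournier, Grillo and Tsodikovich (uniform median
voter, quadratic preferences, pure ex-ante platforms), candidates diverge and
later move only toward the center, provided that a fixed cost of moving exceeds
a threshold. We determine how far this requirement can be lowered when the cost,
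kept below half the value of office, also has a continuous part that strictly
increases with the length of the move. For divergence, the threshold disappears.
Every such cost yields a unique pair of distinct platforms, supported exactly
under a Bertrand-type tie rule and approximately under a fair coin. We find the
sharp lower bound on the maximal cost needed to sustain a gap $\D$ between them;
it is of order $\sqrt\D$. For moderation, the threshold on the fixed cost cannot
be lowered at all. Finally, if voters penalize the two candidates unequally and
costs are at most $\cb<1/3$, an equilibrium requires the penalties to differ by
a factor above $(1/\cb-2)^2$. An example shows that this order is correct.
\end{abstract}

\section{Introduction}

A candidate who softens a campaign promise has less explaining to do than one
who abandons it. The cost of a change of position presumably grows with its
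size. A front-runner must then decide how far to move as well as whether to
move, and he has a reason to start from a position from which short moves will
be enough.

\citet{FGT}, henceforth FGT, study re-positioning when every move has the same
organizational cost $\phi$, and voters penalize moves with an intensity $a$.
They show that if
\[
\phi>\Psi(a):=\frac{1}{1+4\sqrt{a(1+a)}},
\]
candidates take distinct positions ex-ante (\emph{divergence}) and later adjust
only toward the center (\emph{moderation}). Below the threshold there is no
equilibrium with pure ex-ante platforms, and their approximate equilibria
collapse to the center. FGT regard the fixed cost as a technical simplification.
We ask how much smaller costs can be, with these conclusions intact, once the
simplification is removed.\footnote{Numbered results of FGT are those of the
arXiv version of May 2023. Of the journal version we have seen only the
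abstract, which also ties divergence to sufficiently large costs.}

\textbf{Model.} We keep FGT's uniform median voter, quadratic preferences and
pure ex-ante platforms. A move of length $s>0$ costs $\phi+v(s)$, where
$\phi\ge0$ and $v$ is any continuous, strictly increasing function with
$v(0)=0$. The maximal cost $\cb$ is below half the value of office, as in FGT.
We call such a schedule \emph{graded}. Convexity and smoothness are not assumed.

\textbf{Results.} Every graded schedule determines a unique pair of ex-ante
platforms, and they are distinct (Proposition~\ref{p:first}). The pair is
supported by a subgame-perfect equilibrium under a natural tie rule. With a fair
coin it is supported by $\eps$-equilibria for every $\eps>0$. Under either rule
it is the only possible limit of $\eps$-equilibrium platforms. The gap between
the platforms never exceeds FGT's gap $\Db$.

We then optimize over schedules. A gap $\D$ requires $\cb>K(\D)$, where $K$ is
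an explicit increasing function with $K(\D)\sim\sqrt{\D/a}$ near zero and
$K(\Db)=\Psi(a)$. For $\D<\Db$, every $\cb\in(K(\D),\frac12)$ suffices for some
schedule (Proposition~\ref{p:price}). Moderation is more demanding. If
$\phi\le\Psi(a)$, it fails in every equilibrium, whatever the variable cost. If
$\phi<\Psi(a)$ and the variable cost is small, a candidate moves outward in more
than half of all elections (Proposition~\ref{p:mod}).

\textbf{Contribution.} The two predictions of FGT thus need different things.
Among graded schedules, divergence has no cost threshold, while $\Psi(a)$ is the
best possible threshold for moderation. Small costs suffice for divergence
because a candidate's appeal is flat around his best adjustment. A head start of
order $\D$ therefore lets the favorite shorten his move by order $\sqrt\D$ and
still be unbeatable. For small $\D$, this saving outweighs the loss of order
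$\D$ in the probability of being the favorite. With a fixed cost, shortening a
move saves nothing.

\textbf{Extension.} Suppose that voters penalize the candidates with intensities
$a_1<a_2$. For any costs bounded by $\cb<\frac13$, an equilibrium with pure
ex-ante platforms requires $a_2/a_1>(1/\cb-2)^2$. A fixed-cost example has an
equilibrium with $a_2/a_1<3/\cb^{\,2}$ (Proposition~\ref{p:asym}). These facts
contradict, respectively, the existence and the non-existence claims in FGT's
Proposition~7.

\textbf{Literature.} After FGT, the closest work is \citet{EK}. Their candidates
pay to depart from a party platform and compete in an all-pay contest, and
parties diverge to create a home turf. Costs there are large enough to keep
candidates from always reaching the median voter, and lower costs increase
differentiation. Here every move is affordable, moves are limited by the voters'
penalty, and differentiation vanishes with the cost. Divergence as a way to
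soften a later contest also appears in \citet{AB} and \citet{Z}.

Our second stage is an all-pay contest with a head start and caps. Its payoff
formula has the form found by \citet{S}, and the equilibrium we construct is
modeled on those of capped contests \citep{CG,PP}. We give direct proofs because
our costs may jump at zero and because we need approximate equilibria. Choosing
the tie rule so that an equilibrium exists is in the spirit of \citet{SZ}. The
imitation argument in our extension is familiar from models with a valence
advantage \citep{AP}. To our knowledge, the solution of the first stage for
general schedules and the resulting bounds are new.

\textbf{Outline.} We set up the game in Section~\ref{s:model}, solve it and
derive the cost bounds in Section~\ref{s:eq}, and turn to unequal penalties in
Section~\ref{s:asym}. All proofs are in the appendix.

\section{The Model}\label{s:model}

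Two candidates play the following game.
\begin{enumerate}
\item \textbf{First stage.} They simultaneously choose ex-ante platforms
$x_1,x_2\in[0,1]$. Throughout the paper these choices are pure.
\item \textbf{Information.} The median voter $m$ is drawn uniformly from
$[0,1]$. Both candidates observe $(x_1,x_2,m)$.
\item \textbf{Second stage.} They simultaneously choose ex-post platforms
$y_1,y_2\in[0,1]$, possibly at random.
\item \textbf{Election.} The winner is the candidate with the higher
\emph{score}, that is, the higher utility for the median voter,
\[
-(m-y_i)^2-a(y_i-x_i)^2,\qquad a>0 .
\]
\end{enumerate}
Office is worth $1$. Candidate $i$ pays $c(|y_i-x_i|)$ whether he wins or loses.

\begin{definition}
A schedule $c$ is \emph{graded} if $c(0)=0$ and $c(s)=\phi+v(s)$ for
$s\in(0,1]$, where $\phi\ge0$, the function $v$ is continuous and strictly
increasing on $[0,1]$ with $v(0)=0$, and $\cb:=c(1)<\frac12$.
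\end{definition}

FGT's fixed cost is the boundary case $v\equiv0$. We write
\[
\alpha=\sqrt{\tfrac{1+a}{a}},\qquad \beta=\sqrt{a(1+a)},\qquad
\Psi=\Psi(a)=\frac1{1+4\beta},\qquad
\Db=\frac{\alpha-1}{\alpha+1}=\frac{1}{1+2a+2\beta}.
\]
With a fixed cost above $\Psi$, the equilibrium platforms are $(1\pm\Db)/2$
(FGT, Proposition~3).

Let $d_i=|m-x_i|$. A move of length $s$ toward $m$ gives the score
\begin{equation}\label{e:score}
-\frac{d_i^2}{\alpha^2}-(1+a)\Big(s-\frac{d_i}{1+a}\Big)^2 .
\end{equation}
Staying gives $w_i:=-d_i^2$. The top score $\hat w_i:=-d_i^2/\alpha^2$ is
reached only at $\hat y_i:=(m+ax_i)/(1+a)$. Following FGT, when $d_i<d_j$ we
call $i$ the \emph{favorite} and $j$ the \emph{challenger}. The election is
\emph{secured} if $w_i>\hat w_j$ and \emph{open} if $w_i<\hat w_j$. When
$x_1\ne x_2$, it is one or the other for all but finitely many $m$.

With a graded schedule a candidate wants to beat his opponent by as little as
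possible. Ties therefore matter, as they do in Bertrand competition with unequal
costs. A \emph{tie rule} is any measurable way of assigning winning
probabilities at equal scores that uses a fair coin when $d_1=d_2$. Two rules
are of particular interest. The \emph{fair coin} is FGT's rule. The
\emph{outbidding rule} gives a tie to the favorite if the challenger is at his
top score, and to the challenger otherwise.

An \emph{$\eps$-equilibrium} is a strategy profile at which no candidate can
gain more than $\eps$ in any subgame. An \emph{equilibrium} is a
$0$-equilibrium, that is, a subgame-perfect one.

\section{Equilibrium analysis}\label{s:eq}

The schedule is graded throughout this section. We first compute continuation
payoffs, then find the ex-ante platforms, and finally let the schedule vary.

\subsection{Second Stage: The Length of the Adjustment}

By \eqref{e:score}, the shortest move with which the favorite $i$ scores at
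least $\hat w_j$ has length
\begin{equation}\label{e:sigma}
\sigma=\frac{1}{1+a}\Big(d_i-\sqrt{a\,(d_j^2-d_i^2)}\Big)^{+}.
\end{equation}
It is zero in a secured election and positive in an open one.

\begin{proposition}[Second stage]\label{p:second}
Every second-stage subgame has an equilibrium under the outbidding rule, and an
$\eps$-equilibrium for every $\eps>0$ under the fair coin. Under any tie rule,
every equilibrium of a secured or open election gives $1-c(\sigma)$ to the
favorite and $0$ to the challenger.
\end{proposition}
\begin{proof}See Appendix~\ref{a:second}.\end{proof}

The square root in \eqref{e:sigma} is the saving described in the introduction.

\subsection{First Stage: Divergence without a Threshold}

A graded schedule can be viewed as a collection of charges, with $dv(\tau)$ due
whenever a move is longer than $\tau$. Let $\D=|x_2-x_1|$. A favorite incurs the
charge at level $\tau$ when $m$ is far out on his own flank, or close to the
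midpoint of the platforms. Approaching his opponent enlarges the first region at
rate $\frac12P(\tau/\D)$, if it is not empty, and shrinks the second at rate
$\frac12Q(\tau/\D)$. Here, for $\theta\ge0$,
\[
P(\theta)=2(1+a)+2\beta\frac{1+\theta}{\sqrt{1+2\theta}},\qquad
Q(\theta)=
\begin{cases}
1+2a-2\beta\dfrac{1-\theta}{\sqrt{1-2\theta}}
   &\text{if }\theta\le\frac1{2(1+a)},\\[2mm]
0&\text{otherwise.}
\end{cases}
\]
The derivative of $(1+\theta)/\sqrt{1+2\theta}$ is
$\theta/(1+2\theta)^{3/2}$. Hence $P$ increases strictly to infinity, while $Q$
is continuous, nonincreasing and nonnegative. Also $Q(0)=\Db$ and
$P(0)-Q(0)=1/\Psi$. For $\D\in(0,\Db]$ define
\begin{equation}\label{e:M}
\ell(\D)=\frac{1-\D-2\sqrt{a\D}}{2(1+a)},\qquad
M(\D)=\frac\phi\Psi+\int_0^{\ell(\D)}P\Big(\frac\tau\D\Big)dv(\tau)
-\int_0^1Q\Big(\frac\tau\D\Big)dv(\tau).
\end{equation}
The number $\ell(\D)$ is the value of $\sigma$ at $m=0$ when the platforms are
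$(1\pm\D)/2$. It decreases strictly to $\ell(\Db)=0$. It follows that $M$ is
continuous and strictly decreasing, and that $M(\D)\to\infty$ as $\D\to0$.

\begin{definition}
The \emph{gap} $\D^*$ of the schedule is $\Db$ if $M(\Db)\ge1$. Otherwise it is
the unique solution of $M(\D)=1$ in $(0,\Db)$.
\end{definition}

\begin{proposition}[Divergence for every graded schedule]\label{p:first}
Let $x^*=\big(\frac{1-\D^*}2,\frac{1+\D^*}2\big)$.
\begin{enumerate}[(i)]
\item Under the outbidding rule, there is an equilibrium with ex-ante platforms
$x^*$. Under the fair coin, there is an $\eps$-equilibrium with these platforms
for every $\eps>0$.
\item Under any tie rule, the ex-ante platforms of $\eps$-equilibria, listed in
increasing order, converge to $x^*$ as $\eps\to0$. In particular, every
equilibrium has the platforms $x^*$, up to the names of the candidates.
\end{enumerate}
\end{proposition}
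\begin{proof}See Appendix~\ref{a:first}.\end{proof}

No curvature assumption is needed because, on either side of the opponent, the
probability of incurring each separate charge is convex in a candidate's own
platform.

\subsection{The Least Cost of a Given Gap}

For $\D\in(0,\Db]$ let
\begin{equation}\label{e:K}
K(\D)=\frac{1}{P\big(\ell(\D)/\D\big)-Q\big(\ell(\D)/\D\big)} .
\end{equation}
Since $P-Q$ strictly increases and $\ell(\D)/\D$ strictly decreases, $K$ is
strictly increasing, with $K(\Db)=\Psi$. Since
$P(\theta)\sim\beta\sqrt{2\theta}$ at infinity, $K(\D)\sim\sqrt{\D/a}$ as
$\D\to0$.

\begin{proposition}[Sharp lower bound on the cost]\label{p:price}\leavevmode
\begin{enumerate}[(i)]
\item Every graded schedule satisfies $\cb>K(\D^*)$.
\item Fix $\phi\in[0,\Psi)$ and $\cb\in(\phi,\frac12)$. The gaps of the graded
schedules with fixed part $\phi$ and maximal cost $\cb$ are exactly the numbers
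$\D\in(0,\Db)$ such that
\[
\cb-\phi>\Big(1-\frac\phi\Psi\Big)K(\D).
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:price}.\end{proof}

Taking $\phi=0$ in (ii) shows that (i) cannot be improved. The schedules that
approach the bound leave short moves almost free and concentrate the charge just
below the length $\ell(\D)$. For $a=1$, FGT obtain the gap $\Db\approx0.172$
from any fixed cost between $\Psi\approx0.150$ and $\frac12$. A gap of $0.01$,
about one seventeenth of theirs, already requires a maximal cost above
$9/119\approx0.076$.

\subsection{The Direction of Adjustments}

A flip-flop is \emph{outward} if the left candidate moves left or the right
candidate moves right. An equilibrium displays \emph{moderation} if outward
flip-flops have probability zero.

\begin{proposition}[The threshold for moderation]\label{p:mod}
Consider any tie rule and any equilibrium.
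\begin{enumerate}[(i)]
\item An outward flip-flop occurs with probability at least
$(1-\cb)(1-\D^*/\Db)$.
\item The equilibrium displays moderation if and only if
\[
\phi\ \ge\ \Psi\cdot\Big(1+\int_0^1Q(\tau/\Db)\,dv(\tau)\Big).
\]
This fails for every $v$ if $\phi\le\Psi$. If $\phi>\Psi$, it holds whenever
$v(1)\le(\phi/\Psi-1)/\Db$.
\item Fix $v$ and $\phi<\min(\Psi,\frac12)$, and let the variable cost be
$\kappa v$. As $\kappa\to0$,
\[
\D^*\sim\frac{2a(1+a)}{(1-\phi/\Psi)^2}
\bigg(\int_0^{\frac1{2(1+a)}}\sqrt\tau\,dv(\tau)\bigg)^2\kappa^2 ,
\]
and the probability of an outward flip-flop is at least $1-\phi-O(\kappa)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:mod}.\end{proof}

Moderation requires each candidate's whole flank to be secured. If he steps
toward the center from the innermost such position, only very short outward
moves become necessary. A continuous cost hardly charges for these, so only the
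fixed part can deter the step.

For the linear schedule $c(s)=\kappa s$, part (iii) gives
$\D^*\sim a\kappa^2/\big(9(1+a)^2\big)$. The coefficient increases with $a$ for
$a<1$, whereas FGT's gap always decreases with $a$.

\section{Asymmetric candidates}\label{s:asym}

Now let candidate $i$ have his own penalty $a_i$, with $a_1<a_2$. Put
$\alpha_i=\sqrt{(1+a_i)/a_i}$ and $r=\alpha_1/\alpha_2$, so that
$1<r^2<a_2/a_1$. The top score of $i$ is $\hat w_i=-d_i^2/\alpha_i^2$, reached
at $\hat y_i=(m+a_ix_i)/(1+a_i)$. Ex-ante platforms are still pure.

Candidate 1 can now win almost surely by copying his opponent's ex-ante platform
and then adjusting. This puts a lower bound on the costs that are compatible
with equilibrium, whatever their shape.

\begin{proposition}[Small costs require a large asymmetry]\label{p:asym}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose that all moving costs lie in $[0,\cb]$, with $0<\cb<\frac12$, and
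that ties are broken in any way. If an $\eps$-equilibrium exists, then
\[
\eps\ \ge\ \frac{1-(r+2)\,\cb}{2(r+1)} .
\]
In particular, an equilibrium requires $r\ge1/\cb-2$, and hence
$a_2/a_1>(1/\cb-2)^2$.
\item Take a fixed cost $\phi\in(0,\frac12)$ and the fair coin. For any
$r\ge\frac3{2\phi}$, the game with $a_1=\frac1{4r^2-1}$ and $a_2=\frac13$ has an
equilibrium with ex-ante platforms
$\big(\frac{r-1}{2r-1},\frac{2r-2}{2r-1}\big)$. For $r=\frac3{2\phi}$ we have
$a_2/a_1<3/\phi^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:asym}.\end{proof}

For instance, if moving costs at most a tenth of the value of office, unequal
penalties must differ by a factor above $64$.

Proposition~7 of FGT states that, with a fixed cost, an equilibrium exists if
$\phi>\max_i\Psi(a_i)$ and none exists if $\phi<\max_i\Psi(a_i)$. The first
claim fails at $(a_1,a_2,\phi)=(1,2,\frac14)$, where
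$\max_i\Psi(a_i)\approx0.150$ but $r=2/\sqrt3<2$. The second fails in every
example of part (ii), where $a_1<\frac1{35}$ and so
$\Psi(a_1)>\frac{35}{59}>\phi$. Their proof treats the set of $m$ at which
candidate 2 has the higher top score as a half-line. This set is
$\{m:r|m-x_2|<|m-x_1|\}$, a bounded interval that vanishes as $x_1\to x_2$.
Their symmetric results are not affected.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Preliminary Lemmas}

Up to Appendix~\ref{a:mod}, the candidates are symmetric and the schedule is
graded.

\begin{lemma}\label{l:pay}
Fix a tie rule, let $0<\eta\le\frac14(\frac12-\cb)$, and consider an
$\eta^2$-equilibrium of a second-stage subgame.
\begin{enumerate}[(i)]
\item If the election is secured or open, the payoffs of the favorite and the
challenger are within $3\eta$ of $1-c(\sigma)$ and $0$, respectively.
\item If $d_1=d_2=d$, the payoffs sum to at most $1-c\big(d/(1+a)\big)$.
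\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i$ be the payoff of $i$, and $V_i$ the supremum of what he can get
against his opponent's strategy. Then $V_i-\eta^2\le U_i\le V_i$ and
$U_1+U_2\le1$. Call an action of $i$ \emph{good} if it yields at least
$V_i-\eta$. By Markov's inequality, $i$ plays a good action with probability at
least $1-\eta$. Note that $\eta\le\frac18$.

(i) Let candidate 1 be the favorite. Staying gives $V_2\ge0$. The favorite wins
for sure by staying if the election is secured, and by any move slightly longer
than $\sigma>0$ if it is open. Hence $V_1\ge1-c(\sigma)>\frac12$. It remains to
bound $V_1$ and $V_2$ from above.

If the favorite scored at least $\hat w_2$ with probability at most $\eta$, the
action $\hat y_2$ would give $V_2\ge1-\eta-\cb$. Then
$U_1+U_2\ge2-2\cb-\eta-2\eta^2>1$, which is impossible. So some good action of
the favorite scores at least $\hat w_2$. It costs at least $c(\sigma)$, and
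therefore $V_1\le1-c(\sigma)+\eta$.

Suppose that $V_2>3\eta$. Let $b\le\hat w_2$ be the infimum of the scores of the
challenger's good actions. Let $q_i$ be the probability that $i$ plays a good
action with score exactly $b$. A good action of the favorite wins with
probability at least $\frac12-\eta>\eta$, so its score is at least $b$. Taking
good actions of the challenger whose scores tend to $b$, we obtain
\[
V_2-\eta\ \le\ \mathbb P(\text{the favorite scores at most }b)\ \le\ q_1+\eta .
\]
Thus $q_1>\eta$.

A good action of either candidate with score $b$ can win only against actions
that are not good, or in a tie with a good action. For the favorite, wins of the
second kind have probability at least $\frac12-2\eta\ge\frac14$. Hence
$q_2\ge\frac14$, and the event that the scores tie at $b$ and the favorite wins
has probability at least $q_1/4>\eta/4$. For the challenger, wins of the second
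kind have probability at least $V_2-2\eta>\eta$. So the event that the scores
tie at $b$ and the challenger wins has probability at least $q_2\eta\ge\eta/4$.

However, one candidate can replace all his actions of score $b$ by an action of
higher score, at an arbitrarily small extra cost:
\begin{itemize}
\item If $b<w_1$, the favorite stays.
\item If $b>w_1$, the favorite slightly lengthens his shortest move of score
$b$. This is possible because $b\le\hat w_2<\hat w_1$.
\item If $b=w_1$, the election is open and $w_2<b<\hat w_2$. The challenger
slightly lengthens his shortest move of score $b$.
\end{itemize}
His probability of winning rises by at least $\eta/4>\eta^2$, a contradiction.
Hence $V_2\le3\eta$.

(ii) Let $\hat c=c(d/(1+a))$, and let $p_i$ be the probability that $i$ plays
$\hat y_i$. Ties are broken by a fair coin, so
$U_i\ge1-p_j/2-\hat c-\eta^2$. Also $U_1+U_2\le1-(p_1+p_2)\hat c$. Together
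these give $(2-p_1-p_2)(\frac12-\hat c)\le2\eta^2<\frac12-\hat c$. Thus
$p_1+p_2>1$, and the claim follows.
\end{proof}

Let $x_1\le x_2$, with midpoint $\mu$ and gap $\D$. For $m=\mu-z$ with $z\ge0$,
we have $d_1=|z-\D/2|$ and $d_2^2-d_1^2=2\D z$. Define
\begin{equation}\label{e:G}
\sigma(z,\D)=\frac{\big(|z-\D/2|-\sqrt{2a\D z}\,\big)^+}{1+a},\qquad
G(x_1,x_2)=\int_0^\mu\big[1-c(\sigma(z,\D))\big]\,dz .
\end{equation}
If $x_1<x_2$, the continuation payoffs $1-c(\sigma)$ and $0$ give candidate 1
the expected payoff $G(x_1,x_2)$ and candidate 2 the expected payoff
$G(1-x_2,1-x_1)$. Let $\nu$ be the measure $\phi\,\delta_0+dv$ on $[0,1]$, so
that $c(s)=\nu([0,s))$. It has full support and no atom outside $0$. For
$\tau\ge0$ put
\[
z_+(\tau,\D)=(a+\tfrac12)\D+(1+a)\tau+\beta\sqrt{\D^2+2\tau\D}.
\]

\begin{lemma}\label{l:G}
The function $G$ is continuous on $\{x_1\le x_2\}$ and concave in $x_1$. For
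$x_1<x_2$, its right derivative in $x_1$ satisfies
\begin{equation}\label{e:der}
2\,\partial_1^+G=1-\int_{\{\tau:\,z_+(\tau,\D)\le\mu\}}P(\tau/\D)\,d\nu
+\int_{[0,1]}Q(\tau/\D)\,d\nu .
\end{equation}
The left derivative is obtained by making the inequality strict. If $x_2>0$,
then $G(x_1,x_2)>G(x_2,x_2)$ for some $x_1<x_2$.
\end{lemma}

\begin{proof}
For $\D>0$ substitute $z=\D\omega^2/2$, with $\omega\ge0$. Then
\[
\sigma=\frac{\D}{2(1+a)}\big(|\omega^2-1|-2\sqrt a\,\omega\big)^+ .
\]
With $\theta=\tau/\D$, the inequality $\sigma>\tau$ holds exactly in two cases:
\[
\omega>\sqrt a+\sqrt{(1+a)(1+2\theta)},\qquad\text{or}\qquad
\theta<\tfrac1{2(1+a)}\ \text{ and }\
\omega<\sqrt{(1+a)(1-2\theta)}-\sqrt a .
\]
These are $z>z_+$ and $z<z_-$, where
\[
z_-(\tau,\D)=(a+\tfrac12)\D-(1+a)\tau-\beta\sqrt{\D^2-2\tau\D}
\quad\text{if }\D\ge2(1+a)\tau,
\]
and $z_-=0$ otherwise. We have $z_-\le\D/2\le\mu$. By Fubini's theorem,
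\begin{equation}\label{e:layer}
G=\mu-\int_{[0,1]}\big[(\mu-z_+(\tau,\D))^++z_-(\tau,\D)\big]\,d\nu(\tau).
\end{equation}
The formula also holds for $\D=0$. Its integrand is bounded and continuous, so
$G$ is continuous.

As $x_1$ rises, $\mu$ rises at rate $\frac12$ and $\D$ falls at rate $1$.
Differentiating gives
\[
2\,\frac{\partial(\mu-z_+)}{\partial x_1}=P(\tau/\D),\qquad
2\,\frac{\partial z_-}{\partial x_1}=-Q(\tau/\D).
\]
The second identity is valid at $\D=2(1+a)\tau$ as well, since $z_-$ and $Q$
both vanish there. Both right-hand sides are nondecreasing in $x_1$. So the
integrand in \eqref{e:layer} is convex in $x_1$, and $G$ is concave. The
derivatives are bounded uniformly in $\tau$ when $\D$ is bounded away from $0$.
Dominated convergence then gives \eqref{e:der} and its left version.

Let $x_1\uparrow x_2>0$. Every $\tau\in(0,x_2/(1+a))$ eventually satisfies
$z_+<\mu$, and $P(\tau/\D)\to\infty$, while $Q$ is bounded. By Fatou's lemma,
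\eqref{e:der} tends to $-\infty$. This proves the last claim.
\end{proof}

Call a pair $x_1<x_2$ \emph{stable} if $x_1$ maximizes $G(\cdot,x_2)$ on
$[0,x_2]$ and $1-x_2$ maximizes $G(\cdot,1-x_1)$ on $[0,1-x_1]$.

\begin{lemma}\label{l:stable}
The pair $x^*$ is stable, and no other pair is.
\end{lemma}

\begin{proof}
If $\mu<z_+(0,\D)=\D/(2\Db)$, then \eqref{e:der} is positive and $x_1$ is not a
maximizer. So consider pairs with $\mu\ge\D/(2\Db)$. Then $x_1=\mu-\D/2>0$, and
a unique $\ell_1\in[0,1)$ solves $z_+(\ell_1,\D)=\mu$. By Lemma~\ref{l:G}, $x_1$
is a maximizer if and only if
\begin{equation}\label{e:foc}
\int_{[0,\ell_1)}P(\tau/\D)\,d\nu\ \le\ 1+\int_{[0,1]}Q(\tau/\D)\,d\nu\ \le\
\int_{[0,\ell_1]}P(\tau/\D)\,d\nu .
\end{equation}
Candidate 2 has the same conditions, with $1-\mu$ in place of $\mu$. Since $P>0$
and $\nu$ has full support, at most one value of $\ell_1$ satisfies
\eqref{e:foc} for a given $\D$. A stable pair therefore has $\mu=1-\mu=\frac12$.
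It follows that $\D\le\Db$ and $\ell_1=\sigma(\frac12,\D)=\ell(\D)$.

For such a symmetric pair, use $P(0)-Q(0)=1/\Psi$. If $\D<\Db$, then
$\ell(\D)>0$ is not an atom of $\nu$, and \eqref{e:foc} says $M(\D)=1$. If
$\D=\Db$, the left inequality is trivial and the right one says $M(\Db)\ge1$. As
$M$ is strictly decreasing, these conditions hold exactly when $\D=\D^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:second}}\label{a:second}

The payoffs follow from Lemma~\ref{l:pay} by letting $\eta\to0$. We turn to
existence.

If $d_1=d_2$, both candidates play $\hat y_i$. Each gets at least
$\frac12-\cb>0$, and any deviation loses the election. From now on let
$d_1<d_2$. If the election is secured, both stay. These are equilibria under
either rule.

Suppose that the election is open. For $w\in[w_1,\hat w_2]$, let $s_i(w)$ be the
shortest move that gives $i$ the score $w$, and put $C_i(w)=\phi+v(s_i(w))$.
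Both functions are continuous, increasing and below $\frac12$, with
$C_1(w_1)=\phi$ and $C_1(\hat w_2)=c(\sigma)$. Let the candidates use shortest
moves and draw their scores as follows.
\begin{itemize}
\item The favorite's score lies in $[w_1,\hat w_2]$ and has distribution
function $F_1(w)=C_2(w)$ on $[w_1,\hat w_2)$. The remaining mass is at
$\hat w_2$. The atom at $w_1$ means that he stays.
\item The challenger stays with probability $1-c(\sigma)$, and otherwise scores
in $[w_1,\hat w_2]$. On this interval his distribution function is
$F_2(w)=1-c(\sigma)+C_1(w)$. It has mass $\phi$ at $w_1$ and no atom above.
\end{itemize}
Under the outbidding rule, a favorite who stays wins exactly when the challenger
stays, and gets $1-c(\sigma)$. A score $w\in(w_1,\hat w_2]$ gives him
$F_2(w)-C_1(w)=1-c(\sigma)$. A higher score costs more than $c(\sigma)$, and a
move with score at most $w_1$ is worse than staying. The challenger gets
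$F_1(w)-C_2(w)=0$ from $w\in[w_1,\hat w_2)$. He also gets $0$ from $\hat w_2$,
where he loses ties, and from staying. Scores below $w_1$ never win. Reaching a
score by a longer move only adds cost. So the profile is an equilibrium.

Under the fair coin, take a small $\delta>0$. Shift the favorite's atom at
$\hat w_2$ to $\hat w_2+\delta<\hat w_1$, and the challenger's atom at $w_1$ to
$w_1+\delta<\hat w_2$. The same computations show that the favorite cannot get
more than $1-c(\sigma)$, and that the challenger gets $0$ and cannot get more.
The favorite falls short of $1-c(\sigma)$ only on $(w_1,w_1+\delta]$, whose
probability tends to $0$ with $\delta$, and at $\hat w_2+\delta$, where the
shortfall tends to $0$. Taking for $\delta$ the largest number $2^{-k}$,
$k\ge1$, that gives an $\eps$-equilibrium keeps the strategies measurable in
$(x_1,x_2,m)$.

There remains the boundary case $w_1=\hat w_2$. Under the outbidding rule both
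stay. Under the fair coin, the favorite stays with probability $2c(d_2/(1+a))$
and otherwise makes a very short move toward $m$. The challenger plays
$\hat y_2$ with probability $2\phi$ and otherwise stays. He gets $0$ and cannot
get more. The favorite cannot get more than $1-\phi$, and gets this up to the
variable cost of his short move.\qed

\subsection{Proof of Proposition~\ref{p:first}}\label{a:first}

Put $L(x)=G(x,x)=\int_0^x[1-c(z/(1+a))]\,dz$. This function is increasing, and
\begin{equation}\label{e:L}
L(x)+L(1-x)=1-\E\,c\Big(\frac{|m-x|}{1+a}\Big).
\end{equation}

(i) Under the outbidding rule, use the second-stage equilibria of
Appendix~\ref{a:second}. By symmetry it is enough to consider deviations of
candidate 1. By Lemma~\ref{l:stable}, no $x_1<x_2^*$ is profitable.

A deviation to $x_2^*+\D$, with $\D>0$, yields the integral in \eqref{e:G} with
upper limit $1-x_2^*-\D/2$. Since $x_2^*>\frac12$, the position $x_2^*-\D$ is
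feasible and yields the same integral with a larger upper limit. The integrand
is positive, so the deviation is not profitable.

By \eqref{e:L}, a deviation to $x_2^*$ yields
\[
\frac12-\E\,c\Big(\frac{|m-x_2^*|}{1+a}\Big)\le\frac{L(x_2^*)+L(1-x_2^*)}2
\le G(x_2^*,x_2^*)\le G(x_1^*,x_2^*).
\]
So we have an equilibrium. Under the fair coin, use the approximate equilibria
of Appendix~\ref{a:second}. Their expected payoffs are unchanged when $x_1=x_2$.
By Lemma~\ref{l:pay}, they are uniformly close to the previous ones when
$x_1\ne x_2$. This gives an $\eps$-equilibrium for every $\eps>0$.

(ii) Take $\eps_n$-equilibria with $\eps_n\to0$. After passing to a subsequence
and relabeling, we may assume $x_1^n\le x_2^n$ and
$(x_1^n,x_2^n)\to(x_1,x_2)$. By Lemma~\ref{l:pay}(i), for large $n$ the
continuation payoffs after any two distinct platforms are within
$3\sqrt{\eps_n}$ of those given by $G$.

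If $x_1<x_2$, compare each candidate's payoff with that of a fixed deviation on
his own side, and let $n\to\infty$. By continuity of $G$ the limit pair is
stable, so it equals $x^*$.

Suppose that $x_1=x_2=x$. The sum of the payoffs has upper limit at most
$L(x)+L(1-x)$. This follows from continuity of $G$ for the indices with
$x_1^n<x_2^n$, and from Lemma~\ref{l:pay}(ii) and \eqref{e:L} for the others.
If $x>0$, Lemma~\ref{l:G} gives $x'<x$ with $G(x',x)>L(x)$. Candidate 1 can
deviate to $x'$, so the lower limit of his payoff exceeds $L(x)$. If $x=0$, it
is at least $0=L(0)$, since he can always stay. In the same way, the lower limit
of candidate 2's payoff is at least $L(1-x)$, strictly so if $x<1$. At least one
of the two inequalities is strict, a contradiction.\qed

\subsection{Proof of Proposition~\ref{p:price}}\label{a:price}

Since $Q\ge0$, $P-Q$ is increasing and $\ell(\D^*)<1$,
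\begin{equation}\label{e:bound}
1\le M(\D^*)\le\frac\phi\Psi+\int_0^{\ell(\D^*)}(P-Q)\Big(\frac{\tau}{\D^*}\Big)dv
\le\frac\phi\Psi+\frac{v(\ell(\D^*))}{K(\D^*)}
<\frac\phi\Psi+\frac{\cb-\phi}{K(\D^*)} .
\end{equation}
As $K\le\Psi$, the right-hand side is at most $\cb/K(\D^*)$. This proves (i). If
$\phi<\Psi$, then $M(\Db)\le\phi/\Psi<1$, so $\D^*<\Db$. With \eqref{e:bound},
this proves that the condition in (ii) is necessary.

Conversely, let $\D\in(0,\Db)$ satisfy the condition. Let $\mathcal V$ be the
convex set of continuous, strictly increasing functions with $v(0)=0$ and
$v(1)=\cb-\phi$. For $v\in\mathcal V$,
\[
M(\D)=\frac\phi\Psi+\int_0^1H\,dv,\qquad
H(\tau)=P(\tau/\D)\,\mathbf 1_{\tau\le\ell(\D)}-Q(\tau/\D).
\]
The function $H$ is bounded, tends to $1/K(\D)$ as $\tau\uparrow\ell(\D)$, and
vanishes near $\tau=1$. If $v$ makes nearly all of its increase just below
$\ell(\D)$, then $M(\D)$ is close to $\phi/\Psi+(\cb-\phi)/K(\D)>1$. If $v$
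makes nearly all of its increase near $1$, then $M(\D)$ is close to
$\phi/\Psi<1$. Since $M(\D)$ is affine in $v$, a convex combination of two such
functions has $M(\D)=1$. Its gap is $\D$.\qed

\subsection{Proof of Proposition~\ref{p:mod}}\label{a:mod}

By Proposition~\ref{p:first}, the ex-ante platforms are $x^*$.

(i) Suppose that $|m-\frac12|>z_+(0,\D^*)=\D^*/(2\Db)$, an event of probability
$1-\D^*/\Db$. The election is then open, and $m\notin[x_1^*,x_2^*]$. The
challenger $j$ gets $0$ and does not gain from playing $\hat y_j$. So the
favorite scores less than $\hat w_j$ with probability at most $\cb$. To score at
least $\hat w_j$ he must move toward $m$, which is outward.

(ii) By (i), moderation requires $\D^*=\Db$. Conversely, let $\D^*=\Db$. Almost
surely, either the election is secured, or $|m-\frac12|<z_-(0,\Db)\le\Db/2$. In
the first case the favorite gets $1$, so he stays and wins, and the challenger
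stays too. In the second case $m$ lies between the platforms. An outward move
then lowers the score and has a positive cost, so it is strictly dominated by
staying. Hence moderation is equivalent to $M(\Db)\ge1$, which is the stated
inequality. The remaining claims follow from
$0<\int_0^1Q(\tau/\Db)\,dv\le Q(0)\,v(1)=\Db\,v(1)$.

(iii) Write $M(\D)=\phi/\Psi+\kappa J(\D)$, where $J$ does not depend on
$\kappa$. Since $\phi<\Psi$, the gap solves $\kappa J(\D^*)=1-\phi/\Psi$. As $J$
is continuous on $(0,\Db]$, we get $\D^*\to0$. Moreover, as $\D\to0$,
\[
\sqrt\D\,P(\tau/\D)=2(1+a)\sqrt\D+2\beta\frac{\D+\tau}{\sqrt{\D+2\tau}}
\longrightarrow\beta\sqrt{2\tau}
\]
boundedly on $[0,1]$, while $Q$ is bounded and $\ell(\D)\to\frac1{2(1+a)}$.
Therefore
\[
\sqrt\D\,J(\D)\longrightarrow\beta\sqrt2\int_0^{\frac1{2(1+a)}}\sqrt\tau\,dv .
\]
This gives the formula for $\D^*$. The last claim follows from (i), with
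$\cb=\phi+\kappa v(1)$.\qed

\subsection{Proof of Proposition~\ref{p:asym}}\label{a:asym}

We use the following fact. For $\lambda>1$ and $\D=|x_1-x_2|$, the set
$\{m\in\mathbb R:\lambda d_i<d_j\}$ is an interval around $x_i$. It extends a
distance $\D/(\lambda+1)$ toward $x_j$ and a distance $\D/(\lambda-1)$ away from
$x_j$.

(i) Let $(x_1,x_2)$ be the ex-ante platforms. If candidate 1 deviates to $x_2$
and then plays $\hat y_1$, he wins for every $m\ne x_2$, because
$\alpha_1>\alpha_2$. This yields at least $1-\cb$.

By reflection we may assume $x_1\le\frac12$. Let candidate 2 deviate to
$1-(1-x_1)/r$, at distance $(1-x_1)(r-1)/r$ from $x_1$. He has the higher top
score when $rd_2<d_1$. This is a subinterval of $[0,1]$ with right endpoint $1$
and length $2(1-x_1)/(r+1)\ge1/(r+1)$. Playing $\hat y_2$ there and staying
elsewhere yields at least $(1-\cb)/(r+1)$.

The two equilibrium payoffs sum to at most $1$. Hence
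$(1-\cb)\frac{r+2}{r+1}-2\eps\le1$, which is the claim.

(ii) Here $\alpha_2=2$, $\alpha_1=2r$ and $r>3$. With a fixed cost, no move does
better than $\hat y_i$. So any equilibrium of the finite game with actions
$\{x_i,\hat y_i\}$ is an equilibrium of the subgame. For all but finitely many
$m$, one candidate $i$ has $\hat w_i>\hat w_j$ and $w_i\ne\hat w_j$. As in FGT,
we then use the following equilibria.
\begin{itemize}
\item If $w_i>\hat w_j$, both stay, and $i$ gets $1$.
\item If $w_j<w_i<\hat w_j$, then $i$ moves with probability $1-\phi$ and $j$
with probability $\phi$, and $i$ gets $1-\phi$.
\item If $w_i\le w_j$, then $i$ moves and $j$ stays, and $i$ gets $1-\phi$.
\end{itemize}
In each case $j$ gets $0$. The first-stage payoffs are therefore
\[
g_1=(1-\phi)(1-|W|)+\phi|S_1|,\qquad g_2=(1-\phi)|W|+\phi|S_2|,
\]
where $W=\{rd_2<d_1\}$, $S_1=\{2d_1<d_2\}$ and $S_2=\{2rd_2<d_1\}$ are taken
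within $[0,1]$. Denote the proposed platforms by $x_1^\circ,x_2^\circ$. Their
gap is $\D^\circ=x_1^\circ=\frac{r-1}{2r-1}<\frac12$. At this profile $S_1$ just
reaches $0$ and $W$ just reaches $1$.

\emph{Candidate 2.} For $x_2\in[x_1^\circ,x_2^\circ]$, neither $W$ nor $S_2$ is
truncated, so $g_2$ increases. For $x_2>x_2^\circ$, the set $W$ is truncated at
$1$, and the slope of $g_2$ is at most
\[
-(1-\phi)\frac r{r+1}+\phi\,\frac{4r}{4r^2-1}<0 .
\]
A position to the left of $x_1^\circ$ yields no more than its mirror image about
$x_1^\circ$, because $x_1^\circ<\frac12$ leaves less room on the left. So
$x_2^\circ$ is a best reply.

\emph{Candidate 1.} For $x_1\le x_1^\circ$, we have $|S_1|=(2x_1+x_2^\circ)/3$
and $1-|W|=(x_1+rx_2^\circ)/(r+1)$, so $g_1$ increases. For
$x_1\in[x_1^\circ,1]$, we have $\D\le\D^\circ$, because
$1-x_2^\circ=\D^\circ/(r-1)$. The interval $W$ then extends at most
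$1-x_2^\circ<x_2^\circ$ on either side of $x_2^\circ$, so it is not truncated.
Hence
\[
g_1\le1-\phi+\D\Big(\frac{4\phi}3-(1-\phi)\frac{2r}{r^2-1}\Big),
\]
with equality at $x_1^\circ$. The bracket is nonnegative if and only if
$r-\frac1r\ge\frac3{2\phi}-\frac32$, which holds since $r\ge\frac3{2\phi}$. So
$x_1^\circ$ is a best reply.

Finally, $a_2/a_1=(4r^2-1)/3$, which is below $3/\phi^2$ when
$r=\frac3{2\phi}$.\qed

\begin{thebibliography}{99}

\bibitem[Aragon\`es and Palfrey(2002)]{AP}
E.~Aragon\`es and T.~R. Palfrey.
Mixed equilibrium in a Downsian model with a favored candidate.
\emph{Journal of Economic Theory}, 103:131--161, 2002.

\bibitem[Ashworth and Bueno de Mesquita(2009)]{AB}
S.~Ashworth and E.~Bueno de Mesquita.
Elections with platform and valence competition.
\emph{Games and Economic Behavior}, 67:191--216, 2009.

\bibitem[Che and Gale(1998)]{CG}
Y.-K. Che and I.~L. Gale.
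Caps on political lobbying.
\emph{American Economic Review}, 88:643--651, 1998.

\bibitem[Eyster and Kittsteiner(2007)]{EK}
E.~Eyster and T.~Kittsteiner.
Party platforms in electoral competition with heterogeneous constituencies.
\emph{Theoretical Economics}, 2:41--70, 2007.

\bibitem[Fournier, Grillo and Tsodikovich(2023)]{FGT}
G.~Fournier, A.~Grillo and Y.~Tsodikovich.
Strategic flip-flopping in political competition.
arXiv:2305.02834, 2023. Journal version: \emph{International Economic Review},
2025, doi:10.1111/iere.12778.

\bibitem[Pastine and Pastine(2010)]{PP}
I.~Pastine and T.~Pastine.
Politician preferences, law-abiding lobbyists and caps on political
contributions.
\emph{Public Choice}, 145:81--101, 2010.

\bibitem[Siegel(2009)]{S}
R.~Siegel.
All-pay contests.
\emph{Econometrica}, 77:71--92, 2009.

\bibitem[Simon and Zame(1990)]{SZ}
L.~K. Simon and W.~R. Zame.
Discontinuous games and endogenous sharing rules.
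\emph{Econometrica}, 58:861--872, 1990.

\bibitem[Zakharov(2009)]{Z}
A.~V. Zakharov.
A model of candidate location with endogenous valence.
\emph{Public Choice}, 138:347--366, 2009.

\end{thebibliography}
\end{document}
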